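# The price of rectification in bipartite top ranking

Claude

*Autonomous unpublished manuscript*

**Abstract** Convex surrogates for the fraction of positives at the top (PTop) can be minimised by a constant scorer. The rectified risk of Menon (2019) removes this solution, while still requiring every negative to score below a fixed threshold. We ask which ranking is learned in its place when the scorer is linear. For unbounded features, we show that every smooth convex loss with such a threshold either returns a constant, or ranks along a normal to the convex hull of the negatives. This ranking is consistent for all noisy logistic models if and only if the features are elliptical with rapidly varying tails. Even then, its regret from $N$ samples is never $O_P(1/\log^{1+\varepsilon}N)$. For Gaussian features, all rectifications return exactly the same facet normal with probability tending to one, and the regret has order $1/\log N$.

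**Keywords** Bipartite ranking, positives at the top, consistency, random polytopes

## 1 Rectified top ranking problems

In top ranking, a scorer is judged by the instances that it places first. The PTop measures this by counting the positives that outrank all negatives (Agarwal, 2011), and its convex surrogates can be optimised efficiently (Li et al, 2014). These surrogates amount to a loss on the positives together with a *barrier*: no negative may receive a positive score.

Menon (2019) showed that noisy labels can make a constant scorer optimal for such risks, even when the ideal ranking is linear. His remedy, the RectTop, keeps the barrier and adds a loss on the negatives. He proved that its minimiser over all scorers is non-trivial, gave an algorithm for linear scorers, and suggested exploring other rectifications.

A non-trivial scorer need not be a good one, however. This leaves a basic question: *when a rectification rescues a linear scorer from zero, in which direction does that scorer point?* We find that the direction is set by the outermost negatives, and has almost nothing to do with the choice of loss. We make two contributions.

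**C1**: we show that once the hull of the negatives is large, every smooth convex loss with a barrier returns either zero, or a normal to that hull in the direction joining the class means (Proposition 1).

**C2**: we characterise when this ranking is consistent (Proposition 2), and show that it converges at best logarithmically (Proposition 3). For Gaussian features we obtain a nearly matching rate, with a limit law (Proposition 4). On a ball, the barrier instead causes a curse of dimensionality (Proposition 5).

## 2 Background and notation

Table 1 lists the main symbols. The dimension $d\ge2$ is fixed, and all proofs are in Appendix A.

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $M,\eta$ | Marginal, class-probability | $K$ | Convex hull of sampled negatives |
| $P,Q$ | Class-conditionals | $\hat\delta$ | Difference of sample class means |
| $g_+,g_-$ | Slopes of the loss | $\theta_N$ | Angle between $\hat w$ and $w^*$ |

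**Table 1** Main notation.

**Distributions and samples.** Let $D=(M,\eta)=(P,Q,\pi)$ be a distribution on $\mathbb R^d\times\{\pm1\}$ with base rate $\pi\in(0,1)$, and let $\mathsf S\sim D^N$. Write $\hat{\mathbb E}_\pm$ for averages over the sampled positives and negatives. Put $\hat\mu_\pm=\hat{\mathbb E}_\pm x$ and $\hat\delta=\hat\mu_+-\hat\mu_-$, with population versions $\mu_\pm$ and $\delta$. Let $r$ be the radius of the largest ball about $\hat\mu_+$ inside $K$, with $r=0$ if there is none.

**Barrier losses.** A *barrier loss* is a pair of convex functions $\ell_+\colon\mathbb R\to\mathbb R_+$ and $\ell_-\colon(-\infty,0]\to\mathbb R_+$. We require the slopes $g_+\doteq-\ell_+'$ and $g_-\doteq\ell_-'$ to be non-negative and Lipschitz, with $g_+(0)>0$. For linear scorers $f(x)=\langle w,x\rangle+b$, we study

$$\min_{w,b}\ \hat{\mathbb E}_+\ell_+(f(x))+\hat{\mathbb E}_-\ell_-(f(x))\quad\text{subject to}\quad(\forall j)\ f(x_j^-)\le0.\tag{1}$$

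We write $(\hat w,\hat b)$ for any measurable choice of minimiser. We call the loss a *rectification* if $g_-(0)\ge g_+(0)$.

Let $\phi$ be, for example, the logistic or square-hinge loss. The PTop has $\ell_+=\phi$ and $\ell_-=0$. The RectTop has $\ell_+=\phi$ and $\ell_-(v)=\phi(-v)$, and is a rectification (Menon, 2019, Equations 12 and 18).

**Models.** A *single-index model* has $\eta(x)=u(\langle w^*,x\rangle)$, where $w^*\ne0$ and $u\colon\mathbb R\to(0,1)$ has a continuous positive derivative. Such a model has $\langle w^*,\delta\rangle>0$. It is *noisy* if $\sup u<1$. The *noisy logistic models* are

$$\eta(x)=\rho\cdot\sigma(\langle w^*,x\rangle+b^*),\qquad\rho\in(0,1),\ w^*\neq0,\ b^*\in\mathbb R,$$

where $\sigma$ is the sigmoid. These are logistic models in which each positive is mislabelled with probability $1-\rho$.

We call $M$ *regular* if it has a continuous positive density on $\mathbb R^d$ and a finite fifth moment. It is *spherical* if it is invariant under orthogonal maps, and *elliptical* if it is an invertible affine image of a spherical law. We write $\mathsf T$ for one coordinate of that spherical law.

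**Regret.** Let $\mathrm{ROC}_w(\alpha)$ be the true positive rate of $\langle w,\cdot\rangle$ at false positive rate $\alpha$. In a single-index model, $w^*$ is optimal at every $\alpha$. Fix $\alpha\in(0,1)$, which may be as near the head of the list as desired, and define

$$\mathrm{reg}_\alpha(w)\doteq\mathrm{ROC}_{w^*}(\alpha)-\mathrm{ROC}_w(\alpha).$$

**Lemma 1** *Pick a single-index model with $M$ regular, or uniform on a ball. There is $c>0$ such that $\mathrm{reg}_\alpha(w)\ge c\,\angle(w,w^*)^2$ for all $w\ne0$. If $M$ is standard Gaussian, then also $\mathrm{reg}_\alpha(w)\le C\,\angle(w,w^*)^2$ for some $C$.*

The AUC is the integral of the ROC curve. The expected PTop on a test set with $m$ negatives is its integral against $m(1-\alpha)^{m-1}$. Our lower bounds therefore apply to both measures.

## 3 The ranking behind a rectification

If $Q$ has full support, only constant linear scorers satisfy the barrier on the whole population. One might dismiss this as harmless, since rankings are scale invariant and $\hat w$ could shrink to zero along the right direction. Our first contribution is to identify this direction.

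### 3.1 A dichotomy for barrier losses

The following result is deterministic, and so applies to any instance space in $\mathbb R^d$, including a finite one.

**Proposition 1** *Pick any barrier loss and $m>0$. There is $C$ such that the following holds for every sample with*

$$\|\hat\delta\|\ge1/m,\qquad\hat{\mathbb E}_\pm\|x-\hat\mu_+\|^2\le m,\qquad r\ge C.$$

*Equation 1 has a minimiser, and every minimiser satisfies:*

*(a) if the loss is not a rectification, then $\hat w=0$;*

*(b) if it is a rectification, then $0<\|\hat w\|\le C/r$, and $\hat w$ is an outer normal to $K$ at a point $z$ with*

$$\angle(z-\hat\mu_+,\hat\delta)\le C/r.$$

For a single-index model with regular $M$, we have $r\to\infty$ almost surely, so the hypotheses eventually hold. Every rectification then follows approximately the same rule: travel from the negative mean through the positive mean, stop at the boundary of $K$, and rank along the normal there.

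### 3.2 The limiting direction

When the rescaled hull converges, its shape determines the ranking.

**Corollary 1** *Pick any rectification, and any $D$ with finite second moments and $\delta\ne0$. Suppose $K/\tau_N\to K_\infty$ in probability in the Hausdorff metric, where $\tau_N\to\infty$ and $K_\infty$ is a convex body with $0$ in its interior. If $K_\infty$ has a unique outer unit normal $\nu$ where the ray $\mathbb R_+\delta$ meets its boundary, then $\hat w/\|\hat w\|\to\nu$ in probability.*

*Example 1* Take independent standard Laplace features and $\eta(x)=\sigma(\langle w^*,x\rangle)$, with every $w_k^*\ne0$. The density of $Q$ is within constant factors of $e^{-\Gamma(x)}$, where

$$\Gamma(x)=\|x\|_1+\max(0,\langle w^*,x\rangle).$$

For $\varepsilon>0$, the set $\{\Gamma>(1+\varepsilon)\log N\}$ has mass $o(1/N)$. If $\Gamma(x)<1$, the unit ball about $x\log N$ has mass much larger than $1/N$. Hence $K/\log N\to\{\Gamma\le1\}$.

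Conditioning on the other coordinates shows that $\delta_k$ has the sign of $w_k^*$. So the direction of $\hat w$ converges to that of

$$\nabla\Gamma(\delta)=w^*+\mathrm{sign}(w^*).$$

Nearly irrelevant features thus receive substantial weight. For $w^*=(1,\varepsilon,\dots,\varepsilon)$, the cosine between the limit and $w^*$ tends to $2/\sqrt{d+3}$ as $\varepsilon\downarrow0$. The barrier alone causes this error: without it, the logistic RectTop is a well-specified logistic regression.

### 3.3 Discussion of results

For the PTop, part (a) of Proposition 1 is essentially known. Menon (2019) treats the population risk, and Adam et al (2020) show that zero is optimal when the positives lie in the hull of the negatives. To our knowledge, the direction of the rectified solution has not been studied.

The RectTop lies exactly on the boundary of the dichotomy, since it has $g_-(0)=g_+(0)$. Multiplying its loss on the negatives by any factor below one brings back the trivial solution. Multiplying by a larger factor leaves the limit in Corollary 1 unchanged.

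A related mechanism appears in Schennach (2007), where unbounded moment functions force the multiplier of a misspecified empirical likelihood to zero and destroy its root-$N$ rate.

## 4 The statistical price of the barrier

Our second contribution is to determine how well this direction can rank.

### 4.1 When is a rectification consistent?

The next result does not assume that the hull has a limiting shape.

**Proposition 2** *Pick any rectification and any regular $M$. The following are equivalent:*

*(i) $\theta_N\to0$ in probability for every noisy single-index model;*

*(ii) $\theta_N\to0$ in probability for every noisy logistic model;*

*(iii) $M$ is elliptical with rapidly varying tails, i.e., for every $\varepsilon>0$,*

$$\lim_{s\to\infty}\frac{\mathbb P(\mathsf T>(1+\varepsilon)s)}{\mathbb P(\mathsf T>s)}=0.$$

For example, a multivariate Student marginal with more than five degrees of freedom is regular and elliptical, but fails (iii).

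### 4.2 A logarithmic lower bound

One might hope that very light tails yield a fast rate. The following rules this out.

**Proposition 3** *Pick any rectification, any regular elliptical $M$, and any noisy single-index model. Let $\epsilon_N>0$ be non-increasing with $\sum_N\epsilon_N/N<\infty$. Then, along a subsequence of sample sizes,*

$$\mathrm{reg}_\alpha(\hat w)/\epsilon_N\to\infty\quad\text{in probability}.$$

Intuitively, a hull whose radius grows by a factor $1+\Omega^2$ when the sample doubles has corners of angular size about $\Omega$. These corners deflect the normal. Since the radius is unbounded, the values of $\Omega^2$ over successive doublings cannot be summable.

Lemma 1 and Propositions 2 and 3 together cover every regular marginal.

**Corollary 2** *For every rectification and every regular $M$, there is a noisy logistic model on which $\mathrm{reg}_\alpha(\hat w)$ is not $O_P(1/\log^{1+\varepsilon}N)$ for any $\varepsilon>0$.*

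### 4.3 Gaussian features

For Gaussian features, the approximation in Proposition 1 becomes an identity. Let $G_1,\dots,G_d$ be independent standard Gaussian points in $\mathbb R^{d-1}$, and let $\Delta(G)$ be the determinant of the matrix with rows $(1,G_i)$. Define $\mathsf B\in\mathbb R^{d-1}$ to have density

$$\beta\mapsto\frac1d\,\mathbb E\big[\,|\Delta(G)|\cdot\mathbf 1\{\beta\in\mathrm{conv}(G_1,\dots,G_d)\}\big].$$

**Proposition 4** *Pick any rectification and a single-index model with $M=\mathcal N(0,I)$ and $\|w^*\|=1$. Suppose $1-u(t)\sim c_0e^{-\kappa t}$ as $t\to\infty$, for some $c_0>0$ and $\kappa\ge0$. With probability tending to one, $\hat w$ is an outer normal of the facet through which the ray $\hat\mu_++\mathbb R_+\hat\delta$ leaves $K$. Further,*

$$\sqrt{2\log N}\cdot\tan\theta_N\to\|\mathsf B\|\quad\text{in distribution},$$

*and $\mathbb E\|\mathsf B\|^2=2(d-1)/d$. In particular, $\mathrm{reg}_\alpha(\hat w)$ has exact order $1/\log N$ in probability.*

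The condition on $u$ covers every noisy model, as well as the plain logistic model. The learned ranking is specified by a hyperplane through just $d$ negatives. The positives serve only to select that hyperplane, and the loss plays no role.

*Example 2* For $d=2$, $\mathsf B$ is standard Gaussian. The scale $(2\log N)^{-1/2}$ corresponds to an angle of about $11^\circ$ at $N=10^6$, and about $8^\circ$ at $N=10^{12}$.

### 4.4 Bounded features

The argument for Proposition 3 also gives a lower bound for bounded instances.

**Proposition 5** *Let $M$ be uniform on the unit ball, and pick any noisy single-index model. Consider a RectTop barrier loss with $\phi$ strictly convex on $(-\infty,0]$. If $\epsilon_N=o(N^{-2/(d+1)})$, then $\mathbb P(\mathrm{reg}_\alpha(\hat w)\le\epsilon_N)\to0$.*

### 4.5 Discussion of results

First, the models in Propositions 3–5 are easy to learn by other means. For elliptical $M$ with covariance $\Sigma$, the vector $\Sigma^{-1}\delta$ is a positive multiple of $w^*$. Fisher's discriminant therefore has angular error $O_P(N^{-1/2})$. For Gaussian features it reaches regret $\epsilon$ with $O(1/\epsilon)$ samples, whereas a rectification needs $e^{\Theta(1/\epsilon)}$.

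Second, the role of ellipticity for ordinary convex losses is classical. Under regularity conditions, it yields root-$N$ recovery of the direction despite a wrong link (Li and Duan, 1989). The tail condition and the logarithmic rate are due to the barrier. Our lower bounds do not apply to the differentiable approximations of Menon (2019, §4.4), which have none.

Third, the facet in Proposition 4 is an extreme regression quantile of the negatives. Limit laws for such estimators are known (Smith, 1994; Portnoy and Jurečková, 1999; Knight, 2001), and our density calculation follows the approach of that literature. The new assertion is that rectified ranking coincides with this estimator. Limiting shapes of samples are also classical (Davis et al, 1988), as is the link between rapid variation and the stability of maxima (Gnedenko, 1943).

Fourth, Equation 1 is unregularised. A fixed ridge penalty adds a term of size $O(\|\hat w\|)$ to Equation 5 below, so Proposition 1 and Corollary 1 are unaffected. The results of this section are proved only without a penalty. Our smoothness assumption also excludes the hinge and exponential losses.

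## 5 Conclusion and future work

With linear scorers and unbounded features, rectifying the PTop replaces the trivial solution by a normal to the hull of the negatives. This normal can converge to the wrong ranking, and no regular marginal permits a polynomial rate across noisy logistic models. Since this holds for every barrier loss, it argues for relaxing the barrier itself.

Two questions remain. One is how quickly a soft barrier may be sharpened with $N$ while keeping a polynomial rate. The other is how the results change when $d$ grows with $N$.

## References

Adam L, Mácha V, Šmídl V, Pevný T (2020) General framework for binary classification on top samples. arXiv:2002.10923

Agarwal S (2011) The infinite push: A new support vector ranking algorithm that directly optimizes accuracy at the absolute top of the list. In: SIAM International Conference on Data Mining

Davis RA, Mulrow E, Resnick SI (1988) Almost sure limit sets of random samples in $\mathbb R^d$. Advances in Applied Probability 20

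Eaton ML (1986) A characterization of spherical distributions. Journal of Multivariate Analysis 20

Gnedenko B (1943) Sur la distribution limite du terme maximum d'une série aléatoire. Annals of Mathematics 44

Knight K (2001) Limiting distributions of linear programming estimators. Extremes 4

Li KC, Duan N (1989) Regression analysis under link violation. The Annals of Statistics 17

Li N, Jin R, Zhou ZH (2014) Top rank optimization in linear time. In: Advances in Neural Information Processing Systems

Menon AK (2019) The risk of trivial solutions in bipartite top ranking. Machine Learning 108

Portnoy S, Jurečková J (1999) On extreme regression quantiles. Extremes 2

Samuelson PA (1938) A note on the pure theory of consumer's behaviour. Economica 5

Schennach SM (2007) Point estimation with exponentially tilted empirical likelihood. The Annals of Statistics 35

Smith RL (1994) Nonregular regression. Biometrika 81

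## A Proofs of results in the main body

Put $e=w^*/\|w^*\|$, and write $x=(t,\xi)$, where $t=\langle e,x\rangle$ and $\xi=\xi(x)$ is the component orthogonal to $e$.

Equation 1 is equivariant under invertible affine maps of the instances. A fixed such map preserves our model classes and the regret, and changes angles between weight vectors by bounded factors. We may thus take an elliptical $M$ to be spherical.

*Proof (Proof of Lemma 1)* Normalise $w$ and $w^*$, rescaling $u$ accordingly, and let $\theta=\angle(w,w^*)$. Let $H^*=\{t>s^*\}$ and $H=\{\langle w,x\rangle>s\}$ have $Q$-measure $\alpha$, and put $\eta^*=u(s^*)$. Since $\eta-\eta^*=(1-\eta^*)\eta-\eta^*(1-\eta)$,

$$\pi(1-\eta^*)\,\mathrm{reg}_\alpha(w)=\int(\mathbf 1_{H^*}-\mathbf 1_H)(\eta-\eta^*)\,dM=\int_{H\triangle H^*}|\eta-\eta^*|\,dM.\tag{2}$$

Fix a closed ball in the interior of the support, centred at a point $x_0\in\partial H^*$. On this ball the density is bounded below, and $|\eta-\eta^*|\ge c_1|t-s^*|$.

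Let $W=\{x:\langle w^*,x\rangle>0>\langle w,x\rangle\}$, a wedge of angle $\theta$. If $x_0\notin H$, then $x_0+W\subset H^*\setminus H$. Otherwise, $x_0-W\subset H\setminus H^*$. So $H\triangle H^*$ occupies volume at least $c_2\theta$ in the ball. For small $c_3$, at least half of this volume has $|t-s^*|\ge c_3\theta$. This proves the lower bound.

For the Gaussian upper bound, we may assume $\theta$ is small. Given $\xi$, the set $H\triangle H^*$ is an interval with endpoint $s^*$ and length $O(|s-s^*|+\theta(1+\|\xi\|))$. The same estimate with $s^*$ in place of $s$ gives $Q(\langle w,x\rangle>s^*)=\alpha+O(\theta)$. The $Q$-density of $\langle w,x\rangle$ is bounded below near $s^*$, uniformly in $w$, so $|s-s^*|=O(\theta)$. Since $u$ is bounded and continuously differentiable, $|\eta-\eta^*|\le C|t-s^*|$ everywhere. Equation 2 is therefore $O(\theta^2)$. ∎

*Proof (Proof of Proposition 1)* Implicit constants depend only on the loss and $m$. Write $x'=x-\hat\mu_+$ and $f(x)=v+\langle w,x'\rangle$.

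A feasible $f$ is non-positive on $K$, so $v+r\|w\|\le0$ whenever $r>0$. By Jensen's inequality, its objective is at least $\ell_+(v)\ge\ell_+(0)+g_+(0)|v|$. Any feasible scorer that is no worse than $f\equiv0$ thus has

$$r\|w\|\le|v|\le\ell_-(0)/g_+(0).\tag{3}$$

By compactness, a minimiser exists. Fix one.

The constraints are linear, so there are multipliers $\gamma_j\ge0$, vanishing unless $f(x_j^-)=0$, with

$$\sum_j\gamma_j\,(1,x_j^-)=\hat{\mathbb E}_+[g_+(f)\,(1,x)]-\hat{\mathbb E}_-[g_-(f)\,(1,x)].\tag{4}$$

Let $\gamma=\sum_j\gamma_j$. The slopes are Lipschitz, $\hat{\mathbb E}_+x'=0$, and $\hat{\mathbb E}_-x'=-\hat\delta$. Hence

$$\gamma=g_+(v)-g_-(v)+O(\|\hat w\|),\qquad\sum_j\gamma_j(x_j^--\hat\mu_+)=g_-(v)\,\hat\delta+O(\|\hat w\|).\tag{5}$$

Suppose $\hat w\ne0$. If $\gamma>0$, define $z=\sum_j\gamma_jx_j^-/\gamma$. Then $z\in K$ and $f(z)=0$, so $\hat w$ is an outer normal to $K$ at $z$. In particular $\|z-\hat\mu_+\|\ge r$, and the second identity in Equation 5 gives $\gamma=O(1/r)$. This bound also holds if $\gamma=0$. By the first identity and monotonicity of the slopes,

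$$g_-(0)\ge g_-(v)\ge g_+(v)-O(1/r)\ge g_+(0)-O(1/r).\tag{6}$$

For large $r$ this is impossible unless $g_-(0)\ge g_+(0)$, which proves (a).

Now take a rectification, and suppose $\hat w=0$. If $v<0$, no constraint is active, so $\gamma=0$. If $v=0$, then $\gamma=g_+(0)-g_-(0)\le0$, so again $\gamma=0$. Equation 5 then gives $g_-(v)=g_+(v)>0$ and $g_-(v)\hat\delta=0$, a contradiction.

Thus $\hat w\ne0$, and Equation 6 gives $g_-(v)\ge g_+(0)/2$ for large $r$. The right side of the second identity in Equation 5 is then non-zero. So $\gamma>0$, and

$$\gamma\,(z-\hat\mu_+)=g_-(v)\,\hat\delta+O(1/r).\tag{7}$$

This proves (b). ∎

*Proof (Proof of Corollary 1)* By passing to subsequences, we may assume that $K/\tau_N$ and the sample moments converge almost surely. Then $r\to\infty$. By Proposition 1, $z/\tau_N$ is a boundary point of $K/\tau_N$ whose direction tends to that of $\delta$. It therefore converges to the point $z_\infty$ where $\mathbb R_+\delta$ meets $\partial K_\infty$. Taking limits in $\langle\hat w,x-z\rangle\le0$ for $x\in K$ shows that every limit point of $\hat w/\|\hat w\|$ is an outer normal at $z_\infty$. ∎

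The remaining proofs use two lemmas for spherical $M$. The first shows that if $\hat w$ is close to the axis $e$, then so is $z$. The second shows that the hull does not allow both to be very close.

**Lemma 2** *Pick a rectification and a single-index model, where $M$ is spherical with a density and a finite fifth moment. Suppose that $\hat w\ne0$ and $\gamma>0$ with probability tending to one, and that $\hat w$, $\hat b$ and $1/(\gamma\|z\|)$ are $O_P(1)$. Then*

$$\sin\angle(z,e)=O_P\big(\|\hat w\|\sin\theta_N+N^{-1/2}\big).$$

*The suppositions hold whenever $M$ is also regular.*

*Proof* The last claim follows from Equations 3 and 7, since $r\to\infty$.

Project Equation 4 orthogonally to $e$ to get

$$\gamma\,\xi(z)=\hat{\mathbb E}_+[g_+(f)\xi]-\hat{\mathbb E}_-[g_-(f)\xi].$$

Extend $g_-$ to be constant on $[0,\infty)$. Replacing $f(x)$ by $\hat b+\langle\hat w,e\rangle t$ changes the right side by $O_P(\|\hat w\|\sin\theta_N)$. It remains to bound $\hat{\mathbb E}_\pm[k(t)\xi]$, where $k$ is a random function whose value at zero and Lipschitz constant are $O_P(1)$.

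Let $I_s(t)=\mathbf 1\{0<s<t\}-\mathbf 1\{t<s<0\}$. Then $k(t)=k(0)+\int k'(s)I_s(t)\,ds$, so

$$\|\hat{\mathbb E}_\pm[k(t)\xi]\|\le|k(0)|\,\|\hat{\mathbb E}_\pm\xi\|+\mathrm{Lip}(k)\int\|\hat{\mathbb E}_\pm[I_s(t)\xi]\|\,ds.$$

Under both $P$ and $Q$ we have $\mathbb E[\xi\mid t]=0$. Given the class sizes $n_\pm$, the integrand thus has expectation at most

$$n_\pm^{-1/2}\big(\mathbb E\,\|x\|^2\mathbf 1\{\|x\|>|s|\}\big)^{1/2}\le Cn_\pm^{-1/2}(1+|s|)^{-3/2},$$

by the fifth moment assumption. Both terms are therefore $O_P(N^{-1/2})$. Dividing by $\gamma\|z\|$ completes the proof. ∎

**Lemma 3** *In the setting of Lemma 2, let the model be noisy. Along a sequence of sample sizes, pick $s>0$, $\omega>0$ and $\Omega\in(0,1]$ depending on $N$, and put $J=N\,\mathbb P(\mathsf T>s)$. If*

$$N\,\mathbb P\big(\mathsf T>(1+2\Omega^2)s\big)\to\infty\qquad\text{and}\qquad J^2(\omega+N^{-1/2})=o(\Omega),$$

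*then $\mathbb P(\theta_N\le\omega)\to0$ along this sequence.*

*Proof* Note that $J\to\infty$. Choose $\omega'$ with $\omega+N^{-1/2}=o(\omega')$ and $J^2\omega'=o(\Omega)$. Eventually $\omega'\le\Omega/4$. Call a unit vector $v$ *close* if $\angle(v,e)\le\omega'$.

Put $s'=(1+\Omega^2)s$ and $s''=(1+2\Omega^2)s$. Since $\arccos(1-y)\ge\sqrt{2y}$,

$$A(x)\doteq\arccos\frac{s}{\|x\|}\ge\Omega\ \text{ if }\|x\|>s',\qquad A'(x)\doteq\arccos\frac{s'}{\|x\|}\ge\frac{3\Omega}4\ \text{ if }\|x\|>s''.$$

Define

$$U=\{\|x\|>s',\ \angle(x,e)\le2A(x)\},\qquad V=\{\|x\|>s'',\ \angle(x,e)\le A'(x)/2\}.$$

By the triangle inequality for angles, every close $v$ has $\langle v,x\rangle\le s'$ outside $U$, and $\langle v,x\rangle>s'$ on $V$.

Doubling the angular radius of a spherical cap multiplies its area by at most $2^{d-1}$. Conditioning on $\|x\|$ therefore gives

$$M(U)\le2^{d-1}J/N,\qquad M(V)\ge2^{1-d}\,\mathbb P(\mathsf T>s'').$$

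Since $\sup u<1$, some negative lies in $V$ with probability tending to one. On that event, for every close $v$, all negatives maximising $\langle v,\cdot\rangle$ lie in $U$.

Given $\|x\|$ and $x\in U$, the angle $\angle(x,e)$ has density proportional to $\sin^{d-2}$ on $[0,2A(x)]$. This density is at most $C_d/\Omega$. We use this bound twice.

First, the expected number of instances in $U$ with $\sin\angle(x,e)\le\sin\omega'$ is $O(J\omega'/\Omega)=o(1)$.

Second, suppose two instances $x_1,x_2\in U$, with $\|x_1\|\ge\|x_2\|$, are tied under some close $v$. Then $\angle(x_1,v)=h(\angle(x_2,v))$, where

$$h(\psi)=\arccos\Big(\frac{\|x_2\|}{\|x_1\|}\cos\psi\Big)$$

is 1-Lipschitz. Hence $|\angle(x_1,e)-h(\angle(x_2,e))|\le2\omega'$. Conditioning on $x_2$ and $\|x_1\|$ shows that the expected number of such pairs is $O(J^2\omega'/\Omega)=o(1)$.

So, with probability tending to one, every close $v$ is maximised over $K$ at a single vertex $x$, and this vertex has $\sin\angle(x,e)>\sin\omega'$. If also $\theta_N\le\omega$, then $z$ is such a vertex. But on the event $\theta_N\le\omega$, Lemma 2 gives $\sin\angle(z,e)=o_P(\omega')$. This event must therefore have vanishing probability. ∎

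*Proof (Proof of Proposition 2)* Clearly (i) implies (ii).

**(iii) implies (i).** Take $M$ spherical, and define $\tau_N$ by $\mathbb P(\mathsf T>\tau_N)=1/N$. For $\varepsilon\in(0,1)$, rapid variation gives

$$N\,\mathbb P(\mathsf T>(1+\varepsilon)\tau_N)\to0,\qquad N\,\mathbb P(\mathsf T>(1-\varepsilon)\tau_N)\to\infty.$$

Since $1-\eta$ is bounded below, $\max_{x\in K}\langle v,x\rangle/\tau_N\to1$ in probability for each unit $v$. Pointwise convergence of support functions implies Hausdorff convergence, so $K/\tau_N$ tends to the unit ball. By symmetry, $\delta$ is a positive multiple of $e$. Corollary 1 now gives (i).

**(ii) implies ellipticity.** Normalise $\mathsf X\sim M$ to have mean zero and identity covariance. For $w\ne0$ and a link $k(t)=\sigma(at+b)$ with $a>0$, define

$$\zeta(w,k)=\frac{\mathbb E[k(\langle w,\mathsf X\rangle)\,\mathsf X]}{\mathbb E[k(\langle w,\mathsf X\rangle)\,\langle w,\mathsf X\rangle]}.$$

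The denominator is positive, $\zeta$ is continuous in $w$, and $\langle w,\zeta(w,k)\rangle=1$.

Consider two models $\eta_i(x)=k_i(\langle w_i,x\rangle)/(4d)$, for $i=1,2$. The difference of class means in model $i$ is a positive multiple of $\zeta_i=\zeta(w_i,k_i)$. Label a single set of $N$ instances under both models, independently given the instances. This yields hulls $K_i$, minimisers $\hat w_i$ and points $z_i$.

By Carathéodory's theorem in the supporting hyperplane, $z_1$ is a convex combination of at most $d$ negatives, chosen using only the first sample. Each is positive in the second sample with conditional probability at most $1/(4d)$. The same holds with the samples exchanged. So with probability at least $1/2-o(1)$, we have $z_1\in K_2$ and $z_2\in K_1$, and hence

$$\langle\hat w_1,z_2\rangle\le\langle\hat w_1,z_1\rangle,\qquad\langle\hat w_2,z_1\rangle\le\langle\hat w_2,z_2\rangle.$$

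By Proposition 1, the direction of $z_i$ tends to that of $\zeta_i$. By (ii), the direction of $\hat w_i$ tends to that of $w_i$. If $\langle w_1,\zeta_2\rangle$ and $\langle w_2,\zeta_1\rangle$ are positive, we may multiply the two inequalities, normalise, and take limits to get

$$\langle w_1,\zeta_2\rangle\,\langle w_2,\zeta_1\rangle\le1.$$

(This is a homogeneous form of the weak axiom of revealed preference of Samuelson, 1938.)

Take $w_1=w$ and $w_2=w+\varepsilon v$, for arbitrary $v$ and small $\varepsilon>0$. The inequality becomes

$$(1-\varepsilon\langle v,\zeta_2\rangle)(1+\varepsilon\langle v,\zeta_1\rangle)\le1.$$

Subtracting one, dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives $\langle v,\zeta(w,k_1)-\zeta(w,k_2)\rangle\le0$. As $v$ is arbitrary, $\zeta(w,k)=\zeta(w)$ does not depend on $k$. Thus, for every sigmoid link $k$,

$$\mathbb E\big[k(\langle w,\mathsf X\rangle)\,(\mathsf X-\zeta(w)\langle w,\mathsf X\rangle)\big]=0.$$

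Letting $k$ approach step functions yields $\mathbb E[\mathsf X\mid\langle w,\mathsf X\rangle]=\zeta(w)\langle w,\mathsf X\rangle$. Multiplying by $\langle w,\mathsf X\rangle$ and taking expectations gives $\zeta(w)=w/\|w\|^2$.

We finish as in Eaton (1986). The characteristic function of $\mathsf X$ has gradient $\mathrm i\,\mathbb E[\mathsf X\exp(\mathrm i\langle w,\mathsf X\rangle)]$, which is parallel to $w$. It is therefore constant on spheres, and $M$ is spherical.

**(ii) implies rapid variation.** Take $M$ spherical, and suppose rapid variation fails. Then there are fixed $\Omega\in(0,1]$ and $c>0$, and a sequence $s_k\to\infty$, with

$$\mathbb P(\mathsf T>(1+2\Omega^2)s_k)\ge c\,p_k,\qquad p_k\doteq\mathbb P(\mathsf T>s_k).$$

Fix a noisy logistic model. By (ii), there is a non-increasing $\omega(N)\to0$ with $\mathbb P(\theta_N\le\omega(N))\to1$. Choose $J_k\to\infty$ so slowly that $J_k^2\,(\omega(\lceil1/p_k\rceil)+\sqrt{p_k})\to0$, and set $N_k=\lceil J_k/p_k\rceil$. Lemma 3 gives $\mathbb P(\theta_{N_k}\le\omega(N_k))\to0$, a contradiction. ∎

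*Proof (Proof of Proposition 3)* Take $M$ spherical. For $k\ge2$, define $s_k>0$ by $\mathbb P(\mathsf T>s_k)=2^{-k}$, and put

$$\Omega_k^2=\min\Big\{1,\ \frac12\Big(\frac{s_{k+1}}{s_k}-1\Big)\Big\}.$$

Since $s_k\to\infty$, we have $\sum_k\Omega_k^2=\infty$. By Cauchy condensation, $\sum_k(\epsilon_{2^k}+2^{-k})<\infty$. Along a subsequence, therefore, $\epsilon_{2^k}+2^{-k}=o(\Omega_k^2)$.

On this subsequence, choose $\omega_k=o(\Omega_k)$ with $\epsilon_{2^k}=o(\omega_k^2)$. Then choose integers $J_k\to\infty$ with $J_k^2(\omega_k+2^{-k/2})=o(\Omega_k)$, and set $N_k=J_k2^k$. We have

$$N_k\,\mathbb P(\mathsf T>s_k)=J_k,\qquad N_k\,\mathbb P(\mathsf T>(1+2\Omega_k^2)s_k)\ge J_k/2.$$

Lemma 3 gives $\mathbb P(\theta_{N_k}\le\omega_k)\to0$. Since $\epsilon_{N_k}\le\epsilon_{2^k}=o(\omega_k^2)$, Lemma 1 completes the proof. ∎

*Proof (Proof of Proposition 4)* Let $\tau_N=\sqrt{2\log N}$, and write $p_0$ for the standard Gaussian density in any dimension.

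**The facet above the axis.** Negatives occur with sub-probability density $p(t)p_0(\xi)$, where $p(t)=(1-u(t))p_0(t)$. By assumption, $p(t)/p_0(t+\kappa)$ is bounded on $\mathbb R$ and has a positive limit at $+\infty$. Choose $t_N\sim\tau_N$ with $Np(t_N)=\tau_N$, and rescale the height as $s=\tau_N(t-t_N)$. The intensity of the negatives' heights is

$$q_N(s)=\frac{p(t_N+s/\tau_N)}{p(t_N)}.$$

It tends to $e^{-s}$, and for large $N$ it is at most $C(e^{-s/2}+e^{-2s})$.

Call a set of $d$ negatives the *top facet* if $0$ is interior to $\mathrm{conv}(\xi_1,\dots,\xi_d)$, and all other negatives lie below the hyperplane $s=h+\langle\beta,\xi\rangle$ through them. Almost surely, there is at most one such set. The map from $(h,\beta)$ to the $d$ heights has Jacobian $|\Delta(\xi)|$. So $(\xi_1,\dots,\xi_d,h,\beta)$ has sub-probability density

$$\binom Nd N^{-d}\,\mathbf 1\{0\in\mathrm{conv}(\xi_i)\}\,|\Delta(\xi)|\,\Big(1-\frac{\Lambda_N}N\Big)^{N-d}\prod_{i=1}^dp_0(\xi_i)\,q_N(h+\langle\beta,\xi_i\rangle).$$

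Here, by dominated convergence,

$$\Lambda_N\doteq\int p_0(\xi)\int_{h+\langle\beta,\xi\rangle}^\infty q_N(s)\,ds\,d\xi\to e^{-h+\|\beta\|^2/2}.$$

The density thus converges pointwise. Integrate its limit over $h$, using $\int e^{-dh}\exp(-\lambda e^{-h})\,\mathrm dh=(d-1)!/\lambda^d$. The result is

$$\frac1d\,\mathbf 1\{0\in\mathrm{conv}(\xi_i)\}\,|\Delta(\xi)|\prod_{i=1}^dp_0(\xi_i+\beta).\tag{8}$$

Substituting $G_i=\xi_i+\beta$ gives the stated density of $\mathsf B$.

The simplex $\mathrm{conv}(G_i)$ has volume $|\Delta(G)|/(d-1)!$, so Equation 8 has total mass $\mathbb E\Delta(G)^2/d!$. The rows $(1,G_i)$ are independent with identity second moment matrix, so expanding the determinant gives $\mathbb E\Delta(G)^2=d!$. The limit is thus a probability density, and Scheffé's lemma gives convergence in total variation.

Consequently, the top facet exists with probability tending to one, and $\beta\to\mathsf B$ in distribution. The distance from $0$ to the boundary of $\mathrm{conv}(\xi_i)$ also converges in distribution to a positive random variable.

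**The minimiser selects this facet.** The density of $Q$ is $\exp(-\|x\|^2/2+O(1+\|x\|))$, so $K/\tau_N$ tends to the unit ball. Since $\delta$ is a positive multiple of $e$, Corollary 1 gives $\theta_N\to0$. We also have $\|z\|=O_P(\tau_N)$ and, by Proposition 1, $\|\hat w\|=O_P(1/\tau_N)$. Lemma 2 now yields

$$\|\xi(z)\|=O_P(\theta_N+\tau_NN^{-1/2})=o_P(1).$$

When $\langle\hat w,e\rangle>0$, the point $z$ is the highest point of $K$ above $\xi(z)$. With probability tending to one, it therefore lies in the relative interior of the top facet. Then $\hat w$ is a positive multiple of $(1,-\beta/\tau_N)$, and $\tau_N\tan\theta_N=\|\beta\|$. The claim about regret follows from Lemma 1.

Let $z'$ be the point where $\hat\mu_++\mathbb R_+\hat\delta$ leaves $K$. Since $\xi(\hat\mu_\pm)=O_P(N^{-1/2})$, we have $\xi(z')=O_P(\tau_NN^{-1/2})=o_P(1)$. The height of $z'$ tends to $+\infty$, while $(0,\xi(z'))$ is interior to $K$ with probability tending to one. So $z'$ is the highest point above $\xi(z')$, and lies in the same facet.

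**The second moment.** Under Equation 8, $G$ has the Gaussian law reweighted by $\Delta(G)^2$, and $\beta$ is uniform on $\mathrm{conv}(G_i)$. Uniform barycentric weights have $\mathbb E\lambda_i\lambda_j=(1+\mathbf 1\{i=j\})/(d(d+1))$. With expectations under the reweighted law,

$$\mathbb E\|\mathsf B\|^2=\frac{\mathbb E\|\sum_iG_i\|^2+\mathbb E\sum_i\|G_i\|^2}{d(d+1)}.$$

Before reweighting, $\sum_iG_i$ is independent of $\Delta(G)$, so the first term is $d(d-1)$. Since $\Delta^2$ is homogeneous of degree $2(d-1)$, reweighting makes $\sum_i\|G_i\|^2$ chi-squared with $(d+2)(d-1)$ degrees of freedom. The ratio is $2(d-1)/d$. ∎

*Proof (Proof of Proposition 5)* We first verify the suppositions of Lemma 2. Almost surely, $K$ converges to the unit ball. As $\mu_+$ is interior to the ball, Equation 3 shows that $(\hat w,\hat b)$ is eventually bounded.

Suppose $\gamma\to0$ along a subsequence. Pass to a further subsequence on which the scorer converges to an affine $f_\infty$, which is non-positive on the ball. Equation 4 and $g_-(0)=g_+(0)$ give

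$$\gamma\ge\hat{\mathbb E}_+g_+(f)-g_+(0)\to\mathbb E_P\,g_+(f_\infty)-g_+(0).$$

By strict convexity, this limit is positive unless $f_\infty\equiv0$. But if $f_\infty\equiv0$, the second identity in Equation 5 has right side tending to $g_-(0)\delta\ne0$, and left side of norm at most $2\gamma\to0$. Both cases are contradictory.

So $\gamma$ is eventually bounded away from zero. As in the proof of Proposition 1, this forces $\hat w\ne0$. Then $z\in\partial K$, so $\|z\|\to1$, and Lemma 2 applies.

For the ball, $\mathbb P(\mathsf T>s)\asymp(1-s)^{(d+1)/2}$ as $s\uparrow1$. Given $\omega=o(N^{-1/(d+1)})$, choose $J\to\infty$ so slowly that $J^2(\omega+N^{-1/2})=o(N^{-1/(d+1)})$. Define $s$ by $\mathbb P(\mathsf T>s)=J/N$, and put $\Omega^2=(1-s)/4$. Then $\Omega\asymp(J/N)^{1/(d+1)}$. Also $(1+2\Omega^2)s\le(1+s)/2$, so $N\,\mathbb P(\mathsf T>(1+2\Omega^2)s)\ge cJ\to\infty$. Lemma 3 gives $\mathbb P(\theta_N\le\omega)\to0$, and Lemma 1 completes the proof. ∎
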